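# Merging Tree Ensembles into Few Trees: The Exact Size Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-level robustness verifier of Chen et al. merges the trees of an ensemble until few parts remain, and its cost is governed by the size of those parts. We ask how small they can be when any merging rule is allowed. For ensembles with $N$ leaves on a fixed number $d$ of features, we show that the worst-case size of an equivalent $M$-tree ensemble is $N^{c_M(d)}$, up to polylogarithmic factors. Here $c_M(d)$ is the least $c$ such that $M$ vectors of $\ell_1$ norm $c$ dominate all probability vectors in $\mathbb R^d$. Two trees need exponent about $3d/4$, $M$ trees in the plane need exactly $1+1/M$, and $4^{d-1}$ trees always allow subquadratic size. Merging whole trees, in contrast, has worst-case exponent $d$ for every fixed $M$. Our algorithm preserves the score at every input, while the lower bound holds even if only the predicted labels must be preserved, and only on most inputs. We also obtain the exact exponent for every depth bound on the original trees, and for dominance range searching with $M$ terms in the semigroup model.

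## 1 Introduction

Random forests and gradient boosted decision trees can change their predictions under small input perturbations, and deciding whether this happens is NP-complete [12]. Chen et al. [9] cast the problem as a clique search among the leaf boxes of the trees. Their verifier replaces a group of trees by one part, whose "pseudo nodes" are the cliques of the group. Such a part is again a decision tree. Each level of the verifier therefore rewrites the model as an equivalent ensemble with fewer and larger trees. The bound improves from level to level, until the trees become too large to build.

This raises two questions:

- Is merging whole trees the most economical way to reach $M$ parts?
- If not, how many leaves are needed, and does the number drop when only the predicted labels must be kept?

We answer both questions for every fixed number of features. First, we give an algorithm that cuts each leaf into pieces and sends the pieces to different trees. Each piece receives a *signature* in a simplex, and pieces whose signatures lie below a common vector $b$ fit into one tree with about $N^{\|b\|_1}$ leaves. Thus every cover of the simplex by $M$ vectors is a merging rule. Then we show that nothing does better: any $M$ trees that reproduce the labels of a certain ensemble yield such a cover. Finally, we evaluate the resulting exponent and apply it to verification bounds. For instance, with two features and ten parts the optimal size is about $N^{1.1}$, whereas the best grouping of whole trees can need $\Omega(N^2)$ pseudo nodes.

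## 2 Background and Related Work

**Tree ensembles and verification.** A decision tree on $\mathbb R^d$ makes tests $x_t\le\theta$. Each leaf has a real value and a box $(l_1,r_1]\times\dots\times(l_d,r_d]$, possibly unbounded. An ensemble computes the sum $f$ of its trees and predicts the label $\mathbf 1[f(x)>0]$. Its *size* is its total number of leaves. It has *order at most $D$* if each root-to-leaf path tests at most $D$ distinct features. Depth $D$ implies order at most $D$, and every ensemble has order at most $d$.

Verification on a box $B$, such as an $\ell_\infty$ ball, asks for an upper bound on $v^*(B)=\max_B f$. For $f=g_1+\dots+g_M$, the single-level bound of [9] is

$$\bar v(B)=\sum_{m=1}^M\max_B g_m .\tag{1}$$

Throughout, $d\ge2$ is fixed and $\log$ has base 2. The notations $\tilde O$ and $\tilde\Omega$ hide factors $(\log N)^{O(d^2)}$ and constants depending on $d$.

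**Ensembles with fewer trees.** Vidal and Schiffer [16] convert an ensemble into a single tree, and Komusiewicz et al. [13] show that this can require exponential size. Skwerer and Zhang [15] ask informally whether a few trees can replace many. For majority votes on Boolean features, Kumano and Akutsu [14] bound from below the size of a few trees computing the majority function. Akutsu, Melkman and Takasu [3] remove a constant number of voting trees at polynomial cost, allowing a small error. We know of no earlier matching bounds for additive ensembles on $d$ real features with $M\ge2$.

**Range searching.** The closest quantitative results concern dominance sums over $N$ points. Range trees of large fan-out, in the style of Bentley and Maurer [6], answer a query by adding $q^{d-1}$ of about $N^{1+(d-1)/q}$ stored sums. Chazelle [8] proved that $S$ stored sums force $\Omega((\log N/\log(2S/N))^{d-1})$ terms per query. Afshani [1] strengthened this at low space, for more general ranges. For $M$ terms, these results determine the excess of the exponent over 1 only up to a factor depending on $d$. Their lower bounds also forbid subtraction and thresholding, both of which ensembles use.

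We borrow from Chazelle the idea of examining all box shapes of one volume around a random point. Our signatures adapt the degree splitting familiar from subgraph detection [4]. The cylinder sets in our lower bound come from multiparty communication complexity [5].

## 3 Proposed Algorithm

We first define the exponent. We then give the merging algorithm, prove that it is optimal, and discuss its consequences.

### 3.1 A Covering Problem on the Simplex

**Definition 1.** Vectors $b^1,\dots,b^M\in\mathbb R^d_{\ge0}$ *cover* a set $X\subset\mathbb R^d_{\ge 0}$ if every $\alpha\in X$ satisfies $\alpha\le b^m$ coordinatewise for some $m$. Let $\kappa_M(X)$ be the minimum of $\max_m\|b^m\|_1$ over all covers. For $1\le D\le d$, put

$$\Delta_{d,D}=\{\alpha\in\mathbb R^d_{\ge0}:\ \|\alpha\|_1\le1,\ |\mathrm{supp}\,\alpha|\le D\},\qquad c_M(d,D)=\kappa_M(\Delta_{d,D}),$$

and write $c_M(d)=c_M(d,d)$.

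For bounded $X$ the minimum exists by compactness. Clearly $1\le c_M(d,D)\le d$. Our main result is the following.

**Theorem 1.** *Let $N$ be sufficiently large, let $1\le M\le(\log N)^d$, and put $c=c_M(d,D)$.*

1. *Every ensemble of size at most $N$ and order at most $D$ computes the same function as some $M$-tree ensemble of size $\tilde O(N^c)$.*
2. *There is an ensemble of size at most $N$ and depth at most $D$ with the following property. Every $M$-tree ensemble that predicts the same labels on all but a $(\log N)^{-2d}$ fraction of $(0,1]^d$ has size $\tilde\Omega(N^c)$.*

The two parts are proved in the next two subsections.

### 3.2 Merging an Ensemble by Splitting Its Leaves

**Canonical boxes.** Let $\ell=\lceil\log N\rceil$. The thresholds on feature $t$ divide $\mathbb R$ into at most $N$ intervals. Build a balanced binary tree over them, and call the union of the intervals below a node a *canonical interval*. As in any segment tree, each real number lies in at most $\ell+1$ canonical intervals, and each side of a leaf box is a disjoint union of at most $2\ell$ of them. A side equal to $\mathbb R$ is kept whole. Taking products and collecting equal boxes gives

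$$f=\sum_{R\in\mathcal R}w_R\mathbf 1_R,\qquad |\mathcal R|\le F:=N(2\ell)^D .\tag{2}$$

Each $R=I_1\times\dots\times I_d$ has canonical sides, and $J(R)=\{t:I_t\ne\mathbb R\}$ has at most $D$ elements. Each weight $w_R$ is a sum of leaf values.

**Signatures.** For $0\le t\le d$, call $(J(R),I_1,\dots,I_t)$ the *$t$-prefix* of $R$. Let $\nu_t(R)$ be the number of boxes in $\mathcal R$ with the same $t$-prefix as $R$. The *signature* $\alpha(R)$ is defined by

$$\alpha_t(R)=\log_F\frac{\nu_{t-1}(R)}{\nu_t(R)},\qquad t=1,\dots,d .\tag{3}$$

Its entries are nonnegative. They sum to at most 1, because $\nu_0(R)\le F$ and $\nu_d(R)=1$. If $t\notin J(R)$, then $J(R)$ already determines $I_t$, so $\alpha_t(R)=0$. Hence $\alpha(R)\in\Delta_{d,D}$, and Algorithm 1 assigns every box to a tree.

> **Algorithm 1: Merging an ensemble into $M$ trees**
>
> **Input:** an ensemble of order at most $D$, and a cover $b^1,\dots,b^M$ of $\Delta_{d,D}$.
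>
> 1. Compute the boxes (2) and their signatures (3).
> 2. Put each box $R$ into $\mathcal R_m$, for the first $m$ with $\alpha(R)\le b^m$.
> 3. Return the trees $g_m=\mathrm{Build}(\mathcal R_m,1)$ for $m=1,\dots,M$.
>
> **Function** $\mathrm{Build}(\mathcal S,t)$:
>
> 1. If $t>d$, return a leaf of value $\sum_{R\in\mathcal S}w_R$.
> 2. Using a balanced tree of tests, cut feature $t$ at all endpoints of the sides $I_t(R)$ with $R\in\mathcal S$.
> 3. Below each resulting interval $E$, attach $\mathrm{Build}(\{R\in\mathcal S:E\subseteq I_t(R)\},\,t+1)$.

The signatures limit how often this procedure branches.

**Lemma 1.** *During the construction of $g_m$, each call $\mathrm{Build}(\mathcal S,t)$ with $t\le d$ creates at most $2^{d+2}(\ell+1)^{t-1}F^{b^m_t}$ intervals.*

The proof is in Appendix A.

**Theorem 2.** *Let $c=\max_m\|b^m\|_1$. Algorithm 1 runs in time $\tilde O(MN^c)$ and returns trees with $g_1+\dots+g_M=f$. Each has $\tilde O(N^c)$ leaves and depth $O(d\log N)$. If the original leaf values are nonnegative, so are the new ones.*

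*Proof.* Each interval $E$ lies inside or outside each side $I_t(R)$ with $R\in\mathcal S$. So the set $\mathcal S$ at the leaf reached by $x$ consists exactly of the boxes of $\mathcal R_m$ that contain $x$. Thus $g_m=\sum_{R\in\mathcal R_m}w_R\mathbf 1_R$, and these functions sum to $f$ by (2). Nonnegative leaf values give nonnegative weights $w_R$.

Multiplying the bounds of Lemma 1 over $t$ gives $\tilde O(F^{\|b^m\|_1})\le\tilde O(N^c)$ leaves. Each feature contributes depth at most $\ell$.

For the running time, store the prefixes of $\mathcal R_m$ in a trie and represent $\mathcal S$ by its $(t-1)$-prefixes. There are only polylogarithmically many of these, as shown in Appendix A. A call then takes polylogarithmic time per interval that it creates. ∎

An optimal cover gives part 1 of Theorem 1.

### 3.3 A Matching Lower Bound for Predicted Labels

An optimal ensemble need not arise from splitting leaves. It may choose new thresholds, exploit cancellation, and change the scores arbitrarily as long as their signs stay the same. We show that these freedoms do not improve the exponent.

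**A pattern that long boxes cannot reproduce.** Let $Z=\{0,\dots,s-1\}^j$. A subset of $Z$ is a *cylinder in direction $t$* if membership does not depend on coordinate $t$. A *cylinder union* is a union of cylinders, in any directions. A real function on $Z$ is *flat* if it is a sum of functions, each of which ignores some coordinate.

**Lemma 2.** *Let $K,M\ge1$ and $1\le j\le d$, put $p=1/(8K)$, and suppose that the integer $s\ge 2$ satisfies*

$$s\ge512K^2d^2(M+2+\ln s).\tag{4}$$

*Then there is a set $P_j\subseteq Z$ with $|P_j|\le2p|Z|$ such that, for all cylinder unions $U_0,\dots,U_M$ and every flat function $\varphi$, the set $W=(U_1\cap\dots\cap U_M)\setminus U_0$ satisfies*

$$|W|\le p|Z|+\frac2p\,\bigl|\{z\in W:\ \mathbf 1[\varphi(z)>0]\ne\mathbf 1_{P_j}(z)\}\bigr| .\tag{5}$$

The proof is in Appendix B.

**The hard ensemble.** Fix an integer $q\ge1$ and a set $A$ of $K$ nonnegative integer vectors in $\mathbb R^d$, each with coordinate sum $q$. Let $s$ satisfy (4). Every $x_t\in(0,1]$ has a unique expansion

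$$x_t=\sum_{i=1}^q x_{t,i}\,s^{-i}+\xi_t\,s^{-q},\qquad x_{t,i}\in\{0,\dots,s-1\},\quad \xi_t\in(0,1].$$

For uniform $x\in(0,1]^d$, all digits and remainders are independent and uniform. For $a\in A$ with support $J$, define

$$f_a(x)=\mathbf 1\bigl[(x_{t,a_t})_{t\in J}\in P_{|J|}\bigr],\qquad\text{and let}\qquad f_A=\sum_{a\in A}f_a-\tfrac12 .$$

The function $f_a$ is constant on the cells of the grid with $s^{a_t}$ equal intervals in direction $t$. So $f_A$ is an ensemble of $K$ trees with $s^q$ leaves each, the constant being absorbed into one tree. Its label is the OR of the functions $f_a$.

**Theorem 3.** *Let $g=g_1+\dots+g_M$, where each $g_m$ is constant on the parts of some partition of $(0,1]^d$ into at most $S$ boxes. If the labels of $g$ and $f_A$ differ on a set of volume at most $1/(128K^2)$, then*

$$S\ge\eta^{d+1}\,s^{\kappa_M(A)-d},\qquad\text{where }\ \eta=\frac1{4M(2d+1)} .$$

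*Proof.* We call the parts of each partition leaves. We will find one point whose $M$ leaves define a cover of $A$.

*Step 1: one shape.* Fix $a\in A$ with support $J$. A *lattice* $\Lambda$ is obtained by letting the digits $x_{t,a_t}$, $t\in J$, vary while all other digits and all remainders stay fixed. We identify $\Lambda$ with $Z=\{0,\dots,s-1\}^J$. The lattices partition the cube.

Call a leaf $B$ *long* for $\Lambda$ if, for some $t\in J$, its $t$-th side contains all $s$ values that $x_t$ takes on $\Lambda$. Then $B\cap\Lambda$ is a cylinder in direction $t$. Let $U_m\subseteq\Lambda$ be the set covered by the long leaves of $g_m$. It is a cylinder union. On $U_m$, the function $g_m$ agrees with the flat function

$$\varphi_m=\sum_{B\text{ a long leaf of }g_m}g_m(B)\,\mathbf 1_{B\cap\Lambda}.$$

Every other $a'\in A$ has $a'_t<a_t$ for some $t$, since the coordinate sums are equal. This $t$ lies in $J$, and $f_{a'}$ does not read the digit $x_{t,a_t}$. Hence

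$$U_0=\{x\in\Lambda: f_{a'}(x)=1\text{ for some }a'\ne a\}$$

is also a cylinder union.

On $W=(U_1\cap\dots\cap U_M)\setminus U_0$, the label of $f_A$ is $\mathbf 1_{P_{|J|}}$, and $g$ equals the flat function $\sum_m\varphi_m$. Let $W_a$ be the union of these sets $W$ over all lattices. Averaging (5) over the lattices gives

$$\mathrm{vol}(W_a)\le p+\frac2p\cdot\frac1{128K^2}=\frac1{4K}.$$

*Step 2: a typical point.* Let $\rho_{m,t}(x)$ be the distance from $x_t$ to the nearer endpoint of the $t$-th side of the leaf of $g_m$ containing $x$. For uniform $x$, this leaf has volume less than $\eta/S$ with probability at most $\eta$. Also, $\rho_{m,t}(x)$ is less than $\eta$ times the length of that side with probability at most $2\eta$. So, outside a set of volume $M(2d+1)\eta=1/4$,

$$\prod_{t=1}^d\rho_{m,t}(x)\ge\eta^{d+1}/S\qquad\text{for every }m.\tag{6}$$

The sets $W_a$ have total volume at most $1/4$. The set where some $f_a$ equals 1 has volume at most $2pK=1/4$. We can therefore fix a point $x$ that satisfies (6), lies in no $W_a$, and has $f_a(x)=0$ for every $a$.

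*Step 3: the cover.* Define $y^m_t=1+\log_s(1/\rho_{m,t}(x))\ge0$. By (6),

$$\|y^m\|_1\le d+\log_s(S/\eta^{d+1}).$$

Take $a\in A$ with support $J$, and consider its lattice through $x$. Since $x\notin U_0$ and $x\notin W$, there is an $m\ge1$ with $x\notin U_m$. The leaf of $g_m$ containing $x$ is then not long. For each $t\in J$, its $t$-th side omits a point obtained from $x_t$ by changing digit $a_t$. Hence $\rho_{m,t}(x)\le s^{1-a_t}$, that is, $a_t\le y^m_t$. This inequality is trivial for $t\notin J$.

Thus $y^1,\dots,y^M$ cover $A$, and $\kappa_M(A)\le d+\log_s(S/\eta^{d+1})$. ∎

*Proof of Theorem 1, part 2.* Let $s=\lceil(\log N)^{3d}\rceil$, and let $q$ be the largest integer with

$$(d+1)(\log N)^{d-1}s^q\le N .$$

Let $A$ consist of all nonnegative integer vectors with sum $q$ and at most $D$ nonzero entries. Then $K\le(q+1)^{d-1}\le(\log N)^{d-1}$. For large $N$, condition (4) holds and $(\log N)^{-2d}\le1/(128K^2)$.

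For $a\in A$ with support $J$, consider the $s^q$ orthants $\{x:x_t>\theta_t\text{ for all }t\in J\}$, where $\theta$ is the lower corner of a cell of the grid of $f_a$. Their indicators form a basis of the functions on that grid. Each indicator is a tree of depth $|J|\le D$ with $|J|+1$ leaves. So, on the cube, $f_A$ equals an ensemble of depth at most $D$ and size at most $(d+1)Ks^q\le N$.

For every $\alpha\in\Delta_{d,D}$, some $a\in A$ satisfies $a\ge\lfloor q\alpha\rfloor$, and hence $q\alpha\le a+\mathbf 1$. A cover $(y^m)$ of $A$ therefore gives a cover $((y^m+\mathbf 1)/q)$ of $\Delta_{d,D}$. It follows that $\kappa_M(A)\ge qc-d$. Theorem 3 now gives

$$S\ge\eta^{d+1}s^{-2d}(s^q)^c=\tilde\Omega(N^c).\qquad∎$$

One can instead fix $q$ and $M$ and let $s$ grow. Then $K$ is constant, and the same argument gives $\Omega(N^{c-2d/q})$ even when a small constant fraction of the labels may be wrong.

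### 3.4 Consequences for Verification and Beyond

**Merging whole trees.** We can now assess the rule of [9], even allowing it the best possible grouping.

**Proposition 1.** *Fix $d$ and $M$.*

1. *For $K\le d$, there are ensembles of $K$ trees with $n$ leaves each for which every $M$-tree ensemble with the same labels has size $\Omega(n^{\lceil K/M\rceil})$. Merging whole trees attains this bound.*
2. *For $K=M(d-1)+1$, there are ensembles of $K$ trees and size $N$ for which every partition of the trees into $M$ groups produces $\Omega(N^d)$ pseudo nodes.*

*Proof.* For part 1, apply Theorem 3 with $A=\{qe_1,\dots,qe_K\}$, constant $s$ and $n=s^q$. Some vector of any cover dominates $\lceil K/M\rceil$ members of $A$, so $\kappa_M(A)\ge q\lceil K/M\rceil$.

For part 2, let every tree first cut the cube along feature 1 into the same $\binom Kd$ slabs, one for each $d$-set of trees. In the slab of $\{k_1<\dots<k_d\}$, tree $k_t$ cuts feature $t$ into $r$ pieces. Then $N=O(r)$, and any $d$ trees have at least $r^d$ cliques. Some group contains at least $d$ trees. ∎

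**Verification bounds.** For nonnegative leaf values, such as vote counts, merging whole trees into $M$ parts makes (1) accurate within a factor $M$. Algorithm 1 gives the same guarantee with a smaller exponent.

**Corollary 1.** *Fix $M$. An ensemble of size $N$ with nonnegative leaf values can be preprocessed in time $\tilde O(N^{c_M(d)})$ so that, for any box $B$, a number $\bar v$ with $v^*(B)\le\bar v\le Mv^*(B)$ can be computed in polylogarithmic time.*

*Proof.* Use (1) on the output of Algorithm 1. The inequalities follow from $\sum_m g_m=f$ and $0\le g_m\le f$. Finding the best leaf of $g_m$ that meets $B$ is an orthogonal range maximum query on the $2d$ endpoints of the leaves. A range tree answers it within the stated bounds. ∎

Any weighted box is a tree with at most $2d+1$ leaves. So this also approximates the maximum-weight clique among $N$ nonnegatively weighted boxes. By Proposition 2 below, it gives a factor $4^{d-1}$ in time $\tilde O(N^{2-1/d})$. For comparison, Agarwal et al. [2] obtain a factor $2^{4d}$ from $O(N^{1+\log d})$ candidate points.

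The guarantee is a worst-case one, and on a given ball the bound of [9] may be tighter. We also do not improve on the $\tilde O(N^{d/2})$ time for one exact maximization [7].

**Range searching.** The same exponent settles the trade-off of [6, 8] for a constant number of terms. In the semigroup model, a data structure stores subsets of an $N$-point set $Q\subset\mathbb R^d$. Every dominance range $\{z\in Q:z\le x\}$ must be a union of at most $M$ stored subsets.

**Corollary 2.** *For fixed $d$ and $M$, the worst-case number of stored subsets is $N^{c_M(d)}$ up to polylogarithmic factors, whether or not the unions must be disjoint.*

The proof is in Appendix C.

## 4 Values of the Exponent

Our results are asymptotic and their polylogarithmic factors are large, so we compare exponents and report no experiments.

**Proposition 2.** *Let $d\ge2$.*

1. *If $q\ge1$ is an integer and $M\ge\binom{q+d-2}{d-1}$, then $c_M(d)\le1+(d-1)/q$.*
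2. *$c_M(d)\ge1+M^{-1/(d-1)}$. Together with part 1, this gives $c_M(2)=1+1/M$.*
3. *$c_M(d,1)=\lceil d/M\rceil$, and $c_2(d,D)=d-\lfloor d^2/4\rfloor/d$ for every $D\ge2$.*
4. *For all $M\ge2$, with absolute implied constants,*
$$c_M(d)=1+\Theta\!\left(\frac1{M^{1/(d-1)}-1}\right).$$

The proof is in Appendix D. Table 1 lists some cases.

| Setting | Merging whole trees | Algorithm 1 (optimal) |
|---|---|---|
| $M=1$ | $d$ | $d$ |
| $M=2$ | $d$ | $d-\lfloor d^2/4\rfloor/d$ |
| $M=d$ | $d$ | at most $(d+1)/2$ |
| $M=4^{d-1}$ | $d$ | at most $2-1/d$ |
| $d=2$, any fixed $M$ | $2$ | $1+1/M$ |

*Table 1: Worst-case size exponent after merging into $M$ trees.*

For large $q$, part 1 reaches the exponent of range trees with about $(d-1)!$ times fewer terms. Theorem 1 and part 4 also show how many trees near-linear size requires: size $N(\log N)^{O(1)}$ is always attainable with $O((\log N/\log\log N)^{d-1})$ trees, and this order is necessary.

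Theorem 1 takes the worst case over the number $K$ of original trees, and Proposition 1 settles $K\le d$. We leave open the exact exponent for a general prescribed $K>d$, as well as a closed form for $c_M(d)$ when $d,M\ge3$.

## References

[1] P. Afshani. A new lower bound for semigroup orthogonal range searching. *SoCG*, 2019.

[2] P. K. Agarwal, S. Har-Peled, R. Raychaudhury, S. Sintos. Fast approximation algorithms for piercing boxes by points. arXiv:2311.02050.

[3] T. Akutsu, A. A. Melkman, A. Takasu. On the trade-off between the number of nodes and the number of trees in a random forest. arXiv:2312.11540.

[4] N. Alon, R. Yuster, U. Zwick. Finding and counting given length cycles. *Algorithmica*, 1997.

[5] L. Babai, N. Nisan, M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *JCSS*, 1992.

[6] J. L. Bentley, H. A. Maurer. Efficient worst-case data structures for range searching. *Acta Informatica*, 1980.

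[7] T. M. Chan. Klee's measure problem made easy. *FOCS*, 2013.

[8] B. Chazelle. Lower bounds for orthogonal range searching II: The arithmetic model. *JACM*, 1990.

[9] H. Chen, H. Zhang, S. Si, Y. Li, D. Boning, C.-J. Hsieh. Robustness verification of tree-based models. *NeurIPS*, 2019.

[10] R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 1978.

[11] D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.

[12] A. Kantchelian, J. D. Tygar, A. Joseph. Evasion and hardening of tree ensemble classifiers. *ICML*, 2016.

[13] C. Komusiewicz, P. Kunz, F. Sommer, M. Sorge. On computing optimal tree ensembles. *ICML*, 2023.

[14] S. Kumano, T. Akutsu. Comparison of the representational power of random forests, binary decision diagrams, and neural networks. *Neural Computation*, 2022.

[15] S. Skwerer, H. Zhang. Computing affine combinations, distances, and correlations for recursive partition functions. arXiv:1512.03697.

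[16] T. Vidal, M. Schiffer. Born-again tree ensembles. *ICML*, 2020.

## Appendix A: Proof of Lemma 1

For each $i<t$, the sides $I_i(R)$ with $R\in\mathcal S$ contain a common nonempty interval. So they take at most $\ell+1$ values. There are at most $2^d$ choices of $J(R)$. Hence the boxes of $\mathcal S$ have at most $2^d(\ell+1)^{t-1}$ distinct $(t-1)$-prefixes.

Fix one of these prefixes, and suppose that $\nu$ boxes of $\mathcal R$ share it. If $R\in\mathcal R_m$ has this prefix, then $\alpha_t(R)\le b^m_t$ means that at least $\nu F^{-b^m_t}$ of those $\nu$ boxes have the same $t$-th side as $R$. Different sides account for disjoint sets of boxes. So at most $F^{b^m_t}$ different $t$-th sides follow this prefix in $\mathcal R_m$.

The boxes of $\mathcal S$ therefore have at most $h=2^d(\ell+1)^{t-1}F^{b^m_t}$ distinct $t$-th sides. Their endpoints create at most $2h+1\le4h$ intervals. ∎

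## Appendix B: Proof of Lemma 2

Put each point of $Z$ into $P_j$ independently with probability $p$. By Markov's inequality, $|P_j|>2p|Z|$ has probability at most $1/2$.

A cylinder union is described by one cylinder in each direction. So there are at most $2^{(M+1)js^{j-1}}$ sets $W$. The flat functions form a linear space of dimension at most $js^{j-1}$. The positivity sets of an $r$-dimensional space of functions have VC dimension at most $r$ [10]. By Sauer's lemma, there are at most $(s^j+1)^{js^{j-1}}$ sets $\{\varphi>0\}$. The natural logarithm of the number of pairs $(W,\{\varphi>0\})$ is therefore at most

$$s^{j-1}d^2\bigl((M+2)\ln2+\ln s\bigr).$$

Inequality (5) is trivial when $|W|\le p|Z|$, so fix a pair with $|W|>p|Z|$. The disagreements at the points of $W$ are independent, and each has probability $p$ or $1-p\ge p$. By the Chernoff bound and (4), the probability of fewer than $p|W|/2$ disagreements is at most

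$$\exp(-p|W|/8)\le\exp\!\bigl(-s^j/(512K^2)\bigr)\le\exp\!\bigl(-s^{j-1}d^2(M+2+\ln s)\bigr).$$

By the union bound, (5) fails for some pair with probability at most $e^{-3(1-\ln2)}<1/2$. So some outcome has both required properties. ∎

## Appendix C: Proof of Corollary 2

*Upper bound.* Strict and non-strict dominance define the same family of subsets of $Q$. Apply Algorithm 1 to

$$f(x)=\sum_{z\in Q}w_z\,\mathbf 1[x_t>z_t\text{ for all }t],$$

with formal weights $w_z$. This is an ensemble of size $(d+1)N$. The algorithm only adds weights, so each new leaf holds a subset of $Q$. The $M$ leaves containing $x$ hold a partition of the range of $x$.

*Lower bound.* We refine the argument of [8]. By the ε-net theorem [11], there is an $N$-point set $Q\subset[0,1]^d$ that meets every box in the cube of volume at least $2^{-d}/n$, where $n=\Omega_d(N/\log N)$. Define the *corner* of a nonempty stored subset as its coordinatewise maximum.

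Take $x\in[1/2,1]^d$ sharing no coordinate with a point of $Q$. Let $u^m$ be the corners of the at most $M$ subsets used for $x$, and put $b^m_t=\log_n(1/(x_t-u^m_t))\ge0$. For each $\alpha\in\Delta_{d,d}$, the box $\prod_t[x_t-n^{-\alpha_t}/2,\ x_t]$ contains a point of $Q$. If this point lies in subset $m$, then $\alpha\le b^m$. So the vectors $b^m$ cover $\Delta_{d,d}$, and some corner $u\le x$ satisfies

$$\prod_t(x_t-u_t)\le V:=n^{-c_M(d)}.$$

For a fixed corner $u$, the points $x\ge u$ of the cube with this property have volume at most $V\sum_{i<d}\ln^i(1/V)/i!=\tilde O(V)$. These sets cover almost all of $[1/2,1]^d$. Hence there are $\tilde\Omega(1/V)$ stored subsets. ∎

## Appendix D: Proof of Proposition 2

*Part 1.* Use the vectors $(z+\mathbf 1)/q$, where $z$ is a nonnegative integer vector with sum $q-1$. There are $\binom{q+d-2}{d-1}$ of them, each of norm $1+(d-1)/q$. Given $\alpha\in\Delta_{d,d}$, the integers $\max(\lceil q\alpha_t\rceil-1,0)$ sum to at most $q-1$. Raising them to sum $q-1$ gives a vector $z$ with $\alpha\le(z+\mathbf 1)/q$.

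*Part 2.* In the hyperplane $\sum_t\alpha_t=1$, the points below $b$ form a reflected copy of the probability simplex, scaled by $\|b\|_1-1$. This set is empty if $\|b\|_1<1$. Comparing volumes gives $M(c_M(d)-1)^{d-1}\ge1$.

*Part 3.* For $D=1$, it is necessary and sufficient to cover the $d$ unit vectors, which gives $\lceil d/M\rceil$.

Now let $D\ge2$, and let $b,b'$ be a cover, truncated to $[0,1]^d$. Put $I=\{t:b_t=1\}$ and $i=|I|$. The unit vectors force $b'_t=1$ outside $I$. If $i\in\{0,d\}$, one of the norms is $d$. Otherwise, let $u=\min_{t\notin I}b_t$ and $u'=\min_{t\in I}b'_t$. If $u+u'<1$, then a vector supported on the two minimizing coordinates, with entries slightly above $u$ and $u'$, is not covered. So $u+u'\ge1$, and

$$\|b\|_1\ge i+(d-i)u,\qquad\|b'\|_1\ge d-iu .$$

Averaging with weights $i/d$ and $(d-i)/d$ shows that one of the norms is at least $d-i(d-i)/d\ge d-\lfloor d^2/4\rfloor/d$.

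For equality, take $|I|=i=\lfloor d/2\rfloor$ and $u=(d-i)/d$. Let $b$ equal 1 on $I$ and $u$ elsewhere, and let $b'$ equal $1-u$ on $I$ and 1 elsewhere. If $\alpha\not\le b$, then $\alpha_t>u$ for some $t\notin I$. All other entries of $\alpha$ are then below $1-u$, so $\alpha\le b'$.

*Part 4.* Write $c=c_M(d)$, $k=d-1$ and $\mu=M^{1/k}$.

Suppose first that $\mu\ge16$. Take $q=\lfloor k(\mu/e-1)\rfloor+1$. Then $\binom{q-1+k}{k}\le(e(q-1+k)/k)^k\le M$. Parts 1 and 2 give

$$\frac1\mu\le c-1\le\frac1{\mu/e-1},$$

as required.

Suppose now that $\mu<16$. Then $1/(\mu-1)=\Theta(d/\ln M)$, and $d/\ln M$ is bounded below by an absolute constant. Part 2 gives $c-1\ge1/16$, so $c-1=\Theta(c)$. It remains to show that $c=\Theta(d/\ln M)$.

For the upper bound, let $r=1+\lfloor\log_4M\rfloor$. Since $\binom{2r-2}{r-1}\le M$, the construction of part 1 with $q=r$ covers $\Delta_{r,r}$ by at most $M$ vectors of norm at most 2. Split the $d$ coordinates into $r$ blocks, possibly empty, of size at most $\lceil d/r\rceil$. The block sums of any $\alpha\in\Delta_{d,d}$ lie in $\Delta_{r,r}$. Giving each coordinate the bound of its block yields $c\le2\lceil d/r\rceil=O(d/\ln M)$.

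For the lower bound, let $j=\lceil\ln M\rceil$. We show that $c\ge d/(ej)$, and may assume $cj\le d$. A vector of norm at most $c$ has at most $cj$ entries that are at least $1/j$. It therefore dominates at most a $(cj/d)^j$ fraction of the vectors $\mathbf 1_J/j$ with $|J|=j$. Thus $M(cj/d)^j\ge1$, and

$$c\ge\frac dj\,M^{-1/j}\ge\frac d{ej}.\qquad∎$$
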